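# The local price of competing against the best nearest neighbor filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp oracle inequalities for general linear smoothers charge for every member of the family, through its log-cardinality or a Kullback–Leibler divergence. We show that it is enough to pay for the smoothers whose matrices are close to that of the oracle. Our inequality has leading constant one, holds in expectation and in deviation, and covers affine estimators with no trace, symmetry, commutation or contraction condition. Its global form has remainder $8\sigma^2\log(M/\delta)$, and the constant 8 is optimal. Its local form determines the price of tuning nearest neighbor filters: competing against the best of $L$ metrics and of $k\le K$ neighbors costs, in total squared error, of order $\sigma^2\min\{n,\log(L(1+K^2/n))\}$. A lower bound matches this up to universal constants.

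**Keywords:** aggregation, nearest neighbors, localization, oracle inequalities

## 1 Introduction

A linear smoother is only as good as its tuning parameters, and the best values of these depend on the unknown signal. Aggregation avoids the choice by averaging the candidates with data-driven weights. The aim of this paper is to find out how the cost of doing so depends on the family of candidates.

Our starting point is Theorem 1 of Dalalyan and Salmon [10]. For Gaussian noise with covariance $\Sigma$, and under a trace condition on the smoothing matrices, it bounds the expected excess loss of a symmetrized exponentially weighted aggregate by $4|||\Sigma|||\,\mathcal K(p,\pi)$. Here $\pi$ is a prior on the family and $p$ is a comparison distribution. This remainder does not depend on the smoothers. We replace $\mathcal K(p,\pi)$ by a smaller, local complexity that does.

To be specific, let $Y_1,\dots,Y_n$ be noisy values of a function at points $x_1,\dots,x_n$, with white noise of variance $\sigma^2$. Given metrics $d_1,\dots,d_L$, the $k$-nearest neighbor (kNN) filter $\hat f_{k,\ell}$ averages at each $x_i$ the responses of the $k$ points closest to $x_i$ for $d_\ell$, including $x_i$. The remainder given in [10] for these filters is of order $\sigma^2\log(Ln)$. We construct one estimator $\hat f$ such that, for every signal $f$,
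$$
\mathbb E\|\hat f-f\|^2\le\min_{k,\ell}\Big\{\mathbb E\|\hat f_{k,\ell}-f\|^2+16\sigma^2\log\Big[L\Big(1+\frac{288\,k(k+1)}{n}\Big)\Big]\Big\}.\tag{1}
$$
Norms are not normalized, so our bounds should be divided by $n$ for comparison with [10]. With one metric, the remainder in (1) is bounded when the best $k$ is $O(\sqrt n)$, and tends to zero when it is $o(\sqrt n)$. The latter regime contains the usual choice $k\asymp n^{2/(2+d)}$ for Lipschitz functions in dimension $d\ge3$. We also show that the transition at $\sqrt n$ cannot be avoided. The strategy behind these results is summarized in Figure 1.

> **Input:** data $Y$, covariance $\Sigma$, affine estimators $\{\hat f_\lambda:\lambda\in\Lambda\}$.
> **Output:** the aggregate $\hat f_{\rm PEWA}$.
> **Parameters:** a prior $\pi$ and a number $\beta\ge8$.
> **Strategy:**
> 1. For each pair $(\lambda,\mu)$, compute the correction $\psi(\lambda,\mu)$ in (4) and the score $H(\lambda,\mu)$ in (6).
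> 2. Find the unique distribution $\hat\pi$ solving (7).
> 3. Return $\int\hat f_\lambda\,\hat\pi(d\lambda)$.
>
> **Fig. 1.** The pairwise exponentially weighted aggregate (PEWA).

Sharp inequalities were obtained by Leung and Barron [12] for projections, and by Dalalyan and Salmon [11] for commuting symmetric matrices. Building on $Q$-aggregation [8,9], Bellec [3] treated $M$ general affine estimators in white noise. His remainder is $30\phi^2\sigma^2(x+2\log M)$ at confidence level $1-e^{-x}$, where $\phi\ge1$ grows with the spectral norms of the differences of the matrices. Peng [16] has since studied convex and linear aggregation. For selection among kNN filters, with leading constant larger than one, see [1,13].

Smaller remainders are known in two special settings. For ordered smoothers, Chernousova, Golubev and Krymova [6] removed the dependence on $M$, and Bellec and Yang [4] reduced the remainder to $O(\sigma^2)$. Ordered smoothers are symmetric and commute, which kNN filters generally do not. For fixed predictors, Mourtada, Vaškevičius and Zhivotovskiy [15] proved bounds localized through the risks, following Catoni [5]. Our localization uses the smoothing matrices, so it can be computed before seeing the data.

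**Outline.** Section 2 fixes the notation. Section 3 states the oracle inequality and derives (1). Section 4 gives three lower bounds, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Notation and background

We observe $Y=f+\xi\in\mathbb R^n$, where $\xi\sim\mathcal N(0,\Sigma)$ and $\Sigma\neq0$ is known. We write $\|\cdot\|$, $|||\cdot|||$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and put $\sigma^2=|||\Sigma|||$.

### 2.1 Oracle inequalities

Let $r_\lambda=\mathbb E\|\hat f_\lambda-f\|^2$. The *price* of a family $\{\hat f_\lambda\}$ is
$$
\inf_{\hat f}\ \sup_{f\in\mathbb R^n}\Big\{\mathbb E\|\hat f-f\|^2-\inf_\lambda r_\lambda\Big\},
$$
where $\hat f$ ranges over all estimators. It is the best constant remainder in an oracle inequality with leading constant one.

### 2.2 Nearest neighbor filtering

Write $\hat f_{k,\ell}=A_{k,\ell}Y$, with ties broken by any fixed rule. Each row of $A_{k,\ell}$ has $k$ entries equal to $1/k$ and zeros elsewhere. Hence $\|A_{k,\ell}\|_F^2=n/k$ and $\operatorname{Tr}(A_{k,\ell}^\top A_{j,\ell'})\le n/\max(j,k)$. It follows that, for any two metrics,
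$$
\|A_{k,\ell}-A_{j,\ell'}\|_F^2\ge\Big|\frac nk-\frac nj\Big|.\tag{2}
$$
The upper bound (1) uses no other property of these filters.

### 2.3 General linear smoothing

We consider $\hat f_\lambda=A_\lambda Y+b_\lambda$ with deterministic $A_\lambda$ and $b_\lambda$. The set $\Lambda$ is a compact metric space and $\lambda\mapsto(A_\lambda,b_\lambda)$ is continuous. This covers every finite family, and every bounded family after taking its closure. No bound on $A_\lambda$ or $b_\lambda$ enters the results.

Fix $\beta\ge8$ and set
$$
D_{\lambda\mu}=\sigma^{-2}\Sigma^{1/2}(A_\lambda-A_\mu)\Sigma^{1/2},\qquad
G(D)=\Big(1-\frac4\beta\Big)I+\frac1\beta(2I-D)^\top(2I-D).\tag{3}
$$
In white noise, $D_{\lambda\mu}=A_\lambda-A_\mu$. The matrix $G(D)$ is always positive definite. With $h(\lambda,\mu)=\frac14\log\det G(D_{\lambda\mu})$, define
$$
\psi(\lambda,\mu)=\beta\sigma^2\{h(\mu,\lambda)-h(\lambda,\mu)\},\qquad
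\kappa(\lambda,\mu)=e^{-h(\lambda,\mu)-h(\mu,\lambda)}.\tag{4}
$$
The *correction* $\psi$ is antisymmetric. To first order in $A_\lambda-A_\mu$ it equals $2\operatorname{Tr}[\Sigma(A_\lambda-A_\mu)]$, the term that appears in unbiased risk estimation. The *affinity* $\kappa$ is symmetric. Lemma 2 shows that, if $s_1,\dots,s_n$ are the singular values of $D_{\lambda\mu}$, then
$$
\kappa(\lambda,\mu)\le\prod_{i=1}^n\Big(\frac{1+8s_i^2/\beta^2}{1+s_i^2/\beta}\Big)^{1/2}\le1.\tag{5}
$$

## 3 Main result

We compare two estimators through the score
$$
H(\lambda,\mu)=\|Y-\hat f_\lambda\|^2-\|Y-\hat f_\mu\|^2+\psi(\lambda,\mu)+\tfrac12\|\hat f_\lambda-\hat f_\mu\|^2.\tag{6}
$$
Let $\mathcal P_\Lambda$ be the set of probability measures on $\Lambda$. Given a prior $\pi\in\mathcal P_\Lambda$, the posterior $\hat\pi\in\mathcal P_\Lambda$ is the solution of
$$
\hat\pi(d\mu)\propto\exp\Big\{\frac1{\beta\sigma^2}\int H(\lambda,\mu)\,\hat\pi(d\lambda)\Big\}\pi(d\mu).\tag{7}
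$$
It exists and is unique by Lemma 3. We put $\hat f_{\rm PEWA}=\int\hat f_\lambda\,\hat\pi(d\lambda)$.

With the trace term in place of $\psi$, this would be $Q$-aggregation with an entropy penalty [8,9,3]. Our $\psi$ is in general not a difference of two penalties, so (7) defines an equilibrium, of the logit type of [14], and not a minimizer. Antisymmetric pairwise comparisons also underlie $\rho$-estimation [2].

Let $\mathcal K(p,\pi)=\int\log(dp/d\pi)\,dp$, with value $+\infty$ unless $p\ll\pi$. For a continuous kernel $w>0$, define the *local complexity*
$$
\mathcal K_w(p,\pi)=\mathcal K(p,\pi)+\int\log\Big(\int w(\lambda,\mu)\,\pi(d\lambda)\Big)p(d\mu).
$$
Neither $\mathcal K_w$ nor $\hat\pi$ changes when $\pi$ is multiplied by a constant. For a discrete prior,
$$
\mathcal K_w(\delta_\mu,\pi)=\log\sum_\lambda\frac{\pi_\lambda}{\pi_\mu}\,w(\lambda,\mu).\tag{8}
$$

**Theorem 1.** *Consider any family of affine estimators as in Section 2.3, any prior $\pi\in\mathcal P_\Lambda$ and any $\beta\ge8$. For all $f\in\mathbb R^n$ and $p\in\mathcal P_\Lambda$, we have $\mathcal K_\kappa(p,\pi)\le\mathcal K(p,\pi)$ and*
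$$
\log\mathbb E\exp\Big\{\frac{\|\hat f_{\rm PEWA}-f\|^2-\int\|\hat f_\mu-f\|^2p(d\mu)}{\beta\sigma^2}\Big\}\le\mathcal K_\kappa(p,\pi).\tag{9}
$$
*Consequently,*
$$
\mathbb E\|\hat f_{\rm PEWA}-f\|^2\le\inf_{p\in\mathcal P_\Lambda}\Big\{\int r_\mu\,p(d\mu)+\beta\sigma^2\mathcal K_\kappa(p,\pi)\Big\},\tag{10}
$$
*and, for each $p$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\hat f_{\rm PEWA}-f\|^2\le\int\|\hat f_\mu-f\|^2p(d\mu)+\beta\sigma^2\big\{\mathcal K_\kappa(p,\pi)+\log(1/\delta)\big\}.\tag{11}
$$

Take first $M$ estimators, the uniform prior and $\beta=8$, and discard the localization. The remainder in (11) against any given competitor is then at most $8\sigma^2\log(M/\delta)$. A union bound gives $8\sigma^2(x+2\log M)$ against the smallest realized loss, at level $1-e^{-x}$. Thus the factor $30\phi^2$ of [3] becomes 8, for arbitrary matrices and correlated noise.

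*Remark 1.* Theorem 1 of [10] needs more than its stated trace condition. Its proof requires the symmetrized filter to have a residual no larger than that of the original filter, that is, $|||I-A_\lambda|||\le1$. This can fail for kNN filters. Consider the family reduced to the 3-NN filter on a cycle of length four, and an alternating signal $f$. The bias of the filter has norm $\frac43\|f\|$, and that of its symmetrized version has norm $\frac{16}9\|f\|$. The stated inequality therefore fails for large $f$. Theorem 1 above needs neither condition.

The affinity can be replaced by a Gaussian kernel in the Frobenius distance, provided the estimators are first clipped. Let
$$
B_\lambda=\sigma^{-1}(I-A_\lambda)\Sigma^{1/2},\qquad C_\lambda=\varphi(B_\lambda B_\lambda^\top),\qquad \varphi(t)=\max(1,t)^{-1/2},
$$
and define
$$
\tilde f_\lambda=Y-C_\lambda(Y-\hat f_\lambda),\qquad g_\lambda=\|B_\lambda-C_\lambda B_\lambda\|_F.
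$$
Improving a linear estimator by truncating its spectrum is classical [7]. Here we also use the size of the improvement.

**Theorem 2.** *Let $\hat f$ be the PEWA of the estimators $\tilde f_\lambda$, with $\beta=16$ and prior proportional to $e^{-g_\lambda^2/32}\pi(d\lambda)$. Let $w(\lambda,\mu)=\exp(-\|D_{\lambda\mu}\|_F^2/144)$. Then, for every $f$,*
$$
\mathbb E\|\hat f-f\|^2\le\inf_{p\in\mathcal P_\Lambda}\Big\{\int r_\mu\,p(d\mu)+16\sigma^2\mathcal K_w(p,\pi)\Big\},
$$
*where $r_\mu$ and $D_{\lambda\mu}$ refer to the original family.*

In white noise, (8) shows that the price of $M$ affine estimators is at most $16\sigma^2\log N_{1/144}$, where
$$
N_c=\max_k\sum_{j=1}^M e^{-c\|A_j-A_k\|_F^2}\in[1,M]
$$
is an effective number of competitors. For example, if all pairwise squared distances exceed $288\log M$, the price is at most $16\sigma^2/M$.

**Proposition 1.** *Let $\Sigma$ be invertible, with condition number $\chi$. For the kNN filters and the prior $\pi_{k,\ell}\propto1/(k(k+1))$, the estimator of Theorem 2 satisfies (1) with $288\chi^2$ in place of $288$.*

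*Proof.* Put $t_k=n/k$ and $c=1/(144\chi^2)$, and scale the prior so that $\pi_{k,\ell}=t_k-t_{k+1}$. Since $\|D_{\lambda\mu}\|_F\ge\|A_\lambda-A_\mu\|_F/\chi$, inequality (2) gives $w((j,\ell'),(k,\ell))\le e^{-c|t_j-t_k|}$.

For $j\ne k$, the term $(t_j-t_{j+1})e^{-c|t_j-t_k|}$ is at most the integral of $e^{-c|t-t_k|}$ over $[t_{j+1},t_j]$ if $j<k$, and over $[t_j,t_{j-1}]$ if $j>k$. These intervals do not overlap, so these terms sum to at most $2/c$. The sum in (8) is therefore at most $L\{1+2k(k+1)/(cn)\}$. ∎

*Remark 2.* Two earlier bounds are not contained in ours. For projections, the bound in expectation of [12] has constant 4, so it is better by a factor of two when localization brings no gain. For a fine grid of ordered smoothers, the bound $O(\sigma^2)$ of [4] can be smaller than ours. Theorem 3 shows that no such bound holds for kNN filters.

## 4 Lower bounds

In this section $\Sigma=\sigma^2I$. The first result shows that (1) has the right dependence on $n$, $k$ and $L$.

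**Theorem 3.** *For $2\le K\le n$ and $L\ge1$, let $\mathcal R(n,K,L)$ be the largest price of the family $\{\hat f_{k,\ell}:k\le K,\ \ell\le L\}$ over all choices of $L$ metrics on $n$ points. Put*
$$
\Psi=\min\big\{n,\ \log\big(L(1+K^2/n)\big)\big\}.
$$
*There are universal constants $c,C>0$ such that*
$$
c\Psi-C\le\sigma^{-2}\mathcal R(n,K,L)\le C\Psi.
$$

The second result shows that an effective number of competitors also gives a lower bound, for each fixed choice of matrices in a broad class.

**Proposition 2.** *Let $A_1,\dots,A_M$ be symmetric matrices with spectra in $[0,1/2]$, vanishing on a common subspace of dimension at least $\log_2M$. Let $\mathcal R$ be the supremum over $b_1,\dots,b_M$ of the price of $\{A_jY+b_j\}$. Then*
$$
\tfrac15\log N_{11}-3\le\sigma^{-2}\mathcal R\le16\log N_{1/144}.
$$

The third result shows that no estimator satisfies (9) or (11) in general with $\beta<8$.

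**Proposition 3.** *Let $0<\beta<8$, let $M$ be large enough, and put $\delta=1/M$. There exist $n$ and diagonal matrices $A_1,\dots,A_M$ with entries in $[0,1]$ such that every estimator $\hat f$ satisfies, for some $f$ and $j$,*
$$
\mathbb P\big(\|\hat f-f\|^2>\|A_jY-f\|^2+\beta\sigma^2\log(M/\delta)\big)>\delta.
$$

## 5 Conclusion and outlook

The cost of aggregating affine estimators is controlled by the number of smoothing matrices near that of the oracle. For nearest neighbor filters this gives the minimax price, with a transition at $k\asymp\sqrt n$. The same argument gives the optimal constant in front of $\sigma^2\log(M/\delta)$.

Several questions remain. The constants in the local bounds are not optimized, and the two sides of Proposition 2 use different bandwidths. The metrics in Theorem 3 are chosen adversarially, so the price may be smaller on regular designs. Finally, the correction $\psi$ relies on Gaussian noise with known covariance.

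## A Proofs of Theorems 1 and 2

### A Gaussian integral

**Lemma 1.** *Let $Z\sim\mathcal N(0,I)$ and $u=DZ+v$, with $D$ and $v$ deterministic. Then*
$$
\mathbb E\exp\big\{(2\langle Z,u\rangle-\tfrac12\|u\|^2)/\beta\big\}\le\det G(D)^{-1/2}.
$$

*Proof.* The expectation equals $(2\pi)^{-n/2}\int e^{-q(z)/2}dz$, where
$$
q(z)=(1-4/\beta)\|z\|^2+\|Dz+v-2z\|^2/\beta.
$$
This is a nonnegative quadratic function with quadratic part $z^\top G(D)z$. Hence $q(z)\ge(z-z_0)^\top G(D)(z-z_0)$, where $z_0$ is its minimizer. Integrating gives the claim. ∎

### Two auxiliary results

The bound in Lemma 1 can be large. The key point is that the product of the bounds for $D$ and $-D$ never exceeds one.

**Lemma 2.** *For every real square matrix $D$ and every $\beta\ge8$,*
$$
\det G(D)\,\det G(-D)\ge\Big(\frac{\det(I+D^\top D/\beta)}{\det(I+8D^\top D/\beta^2)}\Big)^2.
$$
*In particular, (5) holds. If $\beta=16$ and $|||D_{\lambda\mu}|||\le2$, then $\kappa(\lambda,\mu)\le e^{-\|D_{\lambda\mu}\|_F^2/80}$.*

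*Proof.* Put $U_\pm=I\mp4D/\beta$ and $X_\pm=\frac12(I+U_\pm^\top U_\pm)$. Expanding (3) gives
$$
G(\pm D)=X_\pm+S,\qquad S=(1/\beta-8/\beta^2)D^\top D\succeq0.
$$
The product of the $n\times2n$ matrix $[\,U_+\ \ I\,]$ and the $2n\times n$ matrix $[\,I\ \ U_-^\top\,]^\top$ is $U_++U_-=2I$. By the Cauchy–Binet formula and the Cauchy–Schwarz inequality,
$$
4^n\le\det(I+U_+U_+^\top)\det(I+U_-^\top U_-).
$$
Since $U_+U_+^\top$ and $U_+^\top U_+$ have the same spectrum, this reads $\det X_+\det X_-\ge1$.

The function
$$
F(X)=\log\det(X+S)-\log\det X=\int_0^1\operatorname{Tr}[S(X+tS)^{-1}]\,dt
$$
is convex on positive definite matrices, because matrix inversion is operator convex. Therefore
$$
\log\det G(D)+\log\det G(-D)\ge F(X_+)+F(X_-)\ge2F\big(\tfrac12(X_++X_-)\big).
$$
As $\frac12(X_++X_-)=I+8D^\top D/\beta^2$, this is the first claim, and (5) follows from $D_{\mu\lambda}=-D_{\lambda\mu}$. For the last claim, use $(1+s^2/32)/(1+s^2/16)\le1-s^2/40$ for $s^2\le4$. ∎

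We write $H(\theta,p)=\iint H(\lambda,\mu)\theta(d\lambda)p(d\mu)$, and likewise for other kernels. Recall the Gibbs identity: if $\gamma$ is bounded and measurable, and $\pi_\gamma$ is the probability measure proportional to $e^\gamma\pi$, then
$$
\int\gamma\,dp-\mathcal K(p,\pi)=\log\int e^\gamma d\pi-\mathcal K(p,\pi_\gamma).\tag{12}
$$

**Lemma 3.** *Equation (7) has a unique solution $\hat\pi$, which is weakly continuous in $Y$. Whenever $\mathcal K(p,\pi)<\infty$,*
$$
H(\hat\pi,p)-\beta\sigma^2\mathcal K(p,\pi)=H(\hat\pi,\hat\pi)-\beta\sigma^2\mathcal K(\hat\pi,\pi)-\beta\sigma^2\mathcal K(p,\hat\pi).\tag{13}
$$

*Proof.* The set $\mathcal P_\Lambda$ is convex and weakly compact. Since $H$ is continuous in $(Y,\lambda,\mu)$, the normalized right side of (7) is jointly continuous in $(Y,\hat\pi)$. The Schauder–Tychonoff theorem gives a solution, and (12) shows that every solution satisfies (13).

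Let $\theta$ and $\theta'$ be two solutions, and put $\nu=\theta-\theta'$. Write (13) for each of them with $p$ equal to the other, and add. This gives
$$
\beta\sigma^2\{\mathcal K(\theta,\theta')+\mathcal K(\theta',\theta)\}=H(\nu,\nu)=-\Big\|\int\hat f_\lambda\,\nu(d\lambda)\Big\|^2.
$$
The last equality holds because the antisymmetric part of $H$ integrates to zero and $\nu$ has total mass zero. Hence $\theta=\theta'$. Continuity in $Y$ follows from uniqueness, joint continuity and compactness. ∎

### Proof of Theorem 1

The inequality $\mathcal K_\kappa\le\mathcal K$ follows from (5). For (9), we may assume $\mathcal K(p,\pi)<\infty$. As in [3], we reduce the excess loss to pairwise noise terms. Put
$$
e_\lambda=\|\hat f_\lambda-f\|^2,\qquad d_{\lambda\mu}=\hat f_\lambda-\hat f_\mu,\qquad
W(\lambda,\mu)=2\langle\xi,d_{\lambda\mu}\rangle-\tfrac12\|d_{\lambda\mu}\|^2-\psi(\lambda,\mu).
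$$
Expanding the squares in (6) gives $H(\lambda,\mu)=e_\lambda-e_\mu-W(\lambda,\mu)$. By antisymmetry and the bias–variance identity,
$$
H(\hat\pi,\hat\pi)=\tfrac12\iint\|d_{\lambda\mu}\|^2\,\hat\pi(d\lambda)\hat\pi(d\mu)=\int e_\lambda\,\hat\pi(d\lambda)-\|\hat f_{\rm PEWA}-f\|^2.
$$
Substitute both identities in (13) and drop the term $\mathcal K(p,\hat\pi)\ge0$. Then apply (12) for each fixed $\mu$. We obtain
$$
\begin{aligned}
\frac{\|\hat f_{\rm PEWA}-f\|^2-\int e_\mu\,p(d\mu)}{\beta\sigma^2}
&\le\mathcal K(p,\pi)+\frac{W(\hat\pi,p)}{\beta\sigma^2}-\mathcal K(\hat\pi,\pi)\\
&\le\mathcal K(p,\pi)+\int\log V(\mu)\,p(d\mu),
\end{aligned}\tag{14}
$$
where $V(\mu)=\int e^{W(\lambda,\mu)/(\beta\sigma^2)}\pi(d\lambda)$.

Write $\xi=\Sigma^{1/2}Z$ with $Z\sim\mathcal N(0,I)$, and put $u=\sigma^{-2}\Sigma^{1/2}d_{\lambda\mu}$. Then $u=D_{\lambda\mu}Z+v$ for a deterministic $v$. Moreover, $\langle\xi,d_{\lambda\mu}\rangle=\sigma^2\langle Z,u\rangle$ and $\|d_{\lambda\mu}\|^2\ge\sigma^2\|u\|^2$. Lemma 1 and (4) yield
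$$
\mathbb E\,e^{W(\lambda,\mu)/(\beta\sigma^2)}\le e^{-2h(\lambda,\mu)}\,e^{h(\lambda,\mu)-h(\mu,\lambda)}=\kappa(\lambda,\mu).
$$
Thus $\mathbb EV(\mu)\le m(\mu):=\int\kappa(\lambda,\mu)\pi(d\lambda)$. By Jensen's inequality,
$$
\mathbb E\exp\int\log(V/m)\,dp\le\mathbb E\int(V/m)\,dp\le1.
$$
Together with (14), this proves (9). Jensen's inequality then gives (10), and Markov's inequality gives (11). ∎

### Proof of Theorem 2

Put $R=\Sigma^{1/2}/\sigma$ and $\tilde B_\lambda=C_\lambda B_\lambda$. The matrix $\tilde B_\lambda$ is obtained by truncating the singular values of $B_\lambda$ at one. It is therefore the Frobenius projection of $B_\lambda$ onto the convex set $\{B:|||B|||\le1\}$. This set contains $R$, so
$$
\|R-\tilde B_\lambda\|_F^2\le\|R-B_\lambda\|_F^2-g_\lambda^2.
$$
The variances of $\hat f_\lambda$ and $\tilde f_\lambda$ are $\sigma^2\|R-B_\lambda\|_F^2$ and $\sigma^2\|R-\tilde B_\lambda\|_F^2$. The bias of $\tilde f_\lambda$ is $C_\lambda$ times that of $\hat f_\lambda$, and $|||C_\lambda|||\le1$. Hence
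$$
\mathbb E\|\tilde f_\lambda-f\|^2\le r_\lambda-\sigma^2g_\lambda^2.\tag{15}
$$

We have $D_{\lambda\mu}=R(B_\mu-B_\lambda)$. Its analogue for the clipped family is $\tilde D_{\lambda\mu}=R(\tilde B_\mu-\tilde B_\lambda)$, which has spectral norm at most 2. Apply (10) to the clipped family with the unnormalized prior $\tilde\pi=e^{-g^2/32}\pi$, for which $\mathcal K(p,\tilde\pi)=\mathcal K(p,\pi)+\frac1{32}\int g_\mu^2\,p(d\mu)$. By (15) and the last claim of Lemma 2, the risk of $\hat f$ is at most
$$
\int r_\mu\,p(d\mu)+16\sigma^2\mathcal K_{w'}(p,\pi),\qquad
w'(\lambda,\mu)=\exp\Big(-\frac{g_\lambda^2}{32}-\frac{g_\mu^2}{32}-\frac{\|\tilde D_{\lambda\mu}\|_F^2}{80}\Big).
$$
Finally, $\|D_{\lambda\mu}\|_F\le g_\lambda+g_\mu+\|\tilde D_{\lambda\mu}\|_F$. Since $32+32+80=144$, the Cauchy–Schwarz inequality gives $w'\le w$. ∎

## B Proofs of the lower bounds

By scaling, we take $\sigma=1$. We use three standard facts.

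- For any prior on $f$, the price is at least the Bayes risk minus the prior mean of $\inf_\lambda r_\lambda$.
- Bayes risks add over orthogonal components that are independent under the prior.
- A uniform random sign observed in standard Gaussian noise has Bayes risk at least $0.158$. Indeed, any estimate has the wrong sign with probability at least $\Phi(-1)>0.158$, where $\Phi$ is the standard normal distribution function.

### Proof of Theorem 3

The upper bound follows from (1), or from using the estimator $Y$, whose risk is $n$. For the lower bound, note that the family contains the minimax estimator $\hat f_{1,\ell}=Y$, so its price is nonnegative. We may therefore assume that $n$ exceeds any given universal constant.

**The designs.** We split the points into *probes*, *anchor clusters* and $q$ *free clusters*. Any symmetric assignment of distances in $[1,2]$ to distinct points is a metric. We choose distinct distances. The smallest go to pairs within a cluster, the next to pairs formed by a probe and an anchor point, and the largest to all other pairs. A point in a cluster then ranks its own cluster first. A probe ranks the anchor points immediately after itself, in an order that we may choose separately for each probe.

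The signal is constant on each cluster. Its values on the anchors are fixed. Its values on the free clusters are independent $\mathcal N(0,\tau)$ variables, independent of its values at the probes. We let $\tau\to\infty$, so that the free clusters contribute $q$ to the Bayes risk. If every cluster has at least $k$ points, the kNN filter has variance $n/k$ and is unbiased outside the probes.

**The cost of choosing $k$.** Let $K_0$ be the largest even integer not exceeding $\min(K,n/20)$, so that $K_0\ge K/40$. Suppose that $K_0^2\ge n$, and put $m=\lfloor\log_2(K_0^2/n)\rfloor\le K_0$. Take $m$ probes and $q=\lfloor n/K_0\rfloor-3$ free clusters of size $K_0$. The remaining points form two anchors of size at least $K_0$, with signal values $\pm(K_0-1)$. At the probes, the signal is a uniform vector $\omega\in\{\pm1\}^m$.

Assign to the sign vectors distinct even integers $k(\omega)\in(K_0-2^{m+1},K_0]$. Then
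$$
K_0-k(\omega)\le2K_0^2/n\le K_0/10.\tag{16}
$$
Each probe ranks its first $K_0$ anchor points in consecutive pairs, with one point from each anchor in every pair. For probe $i$ and each $\omega$, let pair number $k(\omega)/2$ begin with the anchor of sign $\omega_i$. This defines a single metric, which we use for all $\ell$.

Suppose the signal at the probes is $\omega$, and let $k=k(\omega)$. The $k$ nearest points of probe $i$ are the probe itself, $k/2-1$ complete pairs, and one point with value $(K_0-1)\omega_i$. The filter therefore has mean $K_0\omega_i/k$ at this probe. By (16), its bias there is at most $1/9$ in absolute value, and $n/k\le n/K_0+3$. Hence the price is at least
$$
(n/K_0-4)+0.158\,m-(n/K_0+3+m/81)\ge m/7-7.
$$
Using nonnegativity when $K_0^2<n$, we get in all cases
$$
\mathcal R(n,K,L)\ge c\log(1+K^2/n)-C.\tag{17}
$$

**The cost of choosing the metric.** Let $\zeta\sim\mathcal N(0,3)$. Fix a function $Q$ taking finitely many values, say $b\ge2$, such that $\mathbb E(\zeta-Q(\zeta))^2\le1/2$. Take $m=\min(\lfloor\log_bL\rfloor,n-2b)$ probes, with independent $\mathcal N(0,3)$ signal values. Each probe contributes $3/4$ to the Bayes risk. Take $q=\lfloor(n-m-2b)/2\rfloor$ free clusters of size two. The remaining points form $b$ anchors of size at least two, which carry the $b$ values of $Q$.

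For each of the $b^m\le L$ maps from probes to anchors, include a metric in which every probe is closest to its assigned anchor. For every signal, one of these metrics assigns each probe $i$ to the anchor with value $Q(f_i)$. Its 2-NN filter has risk $n/2+\frac14\sum_i(f_i-Q(f_i))^2$, where the sum is over the probes. The prior mean of this risk is at most $n/2+m/8$. Therefore
$$
\mathcal R(n,K,L)\ge q+\frac{3m}4-\frac n2-\frac m8\ge\frac m8-b-\frac12\ge c\min(n,\log L)-C.\tag{18}
$$
Since $\Psi\le\min(n,\log L)+\log(1+K^2/n)$, averaging (17) and (18) completes the proof. ∎

### Proof of Proposition 2

The upper bound was noted after Theorem 2. For the lower bound, let $k$ attain the maximum defining $N_{11}$. For integers $t\ge1$, put $J_t=\{j:\|A_j-A_k\|_F^2<t\}$. Then
$$
N_{11}\le\sum_{t\ge1}|J_t|e^{-11(t-1)}\le2\max_{t\ge1}|J_t|e^{-10(t-1)}.
$$
Fix a maximizing $t$ and put $m=\lfloor\log_2|J_t|\rfloor$. Let $E$ be the common null space, and choose orthonormal vectors $v_1,\dots,v_m\in E$. Use the $2^m$ vectors $\sum_i\pm v_i$ as the offsets $b_j$ of distinct indices $j\in J_t$. Set the other offsets to zero.

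Take $f=f'+f''$, where $f'\sim\mathcal N(0,A_k(I-A_k)^{-1})$ lies in $E^\perp$, and $f''$ is independent of $f'$ and uniform on these $2^m$ vectors. The posterior mean of $f'$ is $A_kY$. Let $\rho$ be its Bayes risk. The total Bayes risk is at least $\rho+0.158\,m$.

The projection of $Y$ onto $E^\perp$ has covariance $(I-A_k)^{-1}\preceq2I$ on that space. Given $f''=b_j$, the estimator $A_jY+b_j$ therefore has mean loss
$$
\rho+\mathbb E\|(A_j-A_k)Y\|^2\le\rho+2t.
$$
Hence the price is at least
$$
0.158\,m-2t\ge\tfrac15(\log|J_t|-10t)-0.158\ge\tfrac15\log N_{11}-3.\qquad∎
$$

### Proof of Proposition 3

Choose an integer $N\ge3$ such that $\eta=1/N$ satisfies $8(1-\eta)^2(1-2\eta)\ge\beta$. Put
$$
u=(1-\eta)\sqrt{2\log M},\qquad\Delta=8(1-2\eta)u^2\ge\beta\log(M/\delta).
$$
Let $n=Mm$, and let $P_1,\dots,P_M$ project onto disjoint blocks of $m$ coordinates. Set $A_j=aP_j$ with $a=2u\sqrt{2/m}$, where $m$ is large enough that $a<1$. Draw $J$ uniformly from $\{1,\dots,M\}$, and then $f\sim\mathcal N(0,\frac a{1-a}P_J)$.

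Given $(Y,J)$, the vector $f-A_JY$ is centered Gaussian. With $v=\hat f-A_JY$, we have
$$
\|\hat f-f\|^2-\|A_JY-f\|^2=\|v\|^2-2\langle v,f-A_JY\rangle.
$$
This is at least $\|v\|^2$ with conditional probability at least $1/2$. It therefore suffices to show that $\mathbb P(\|\hat f-A_JY\|^2>\Delta)>2/M$ for every estimator.

The vectors $A_jY$ are orthogonal. Let $\Omega$ be the event that all their squared norms are at least $8(1-\eta)u^2$. Since $a^2m=8u^2$, we have $\mathbb P(\Omega)\to1$ as $m\to\infty$. On $\Omega$, any $t$ of these vectors have mean squared distance at least $(1-1/t)\,8(1-\eta)u^2$ from their average, and hence from any point. This exceeds $\Delta$ when $t\ge N$. So on $\Omega$ the set $\{j:\|\hat f-A_jY\|^2\le\Delta\}$ has at most $N$ elements.

The posterior probabilities of the indices $j$ are ordered as the values $\|P_jY\|^2$. Among data-dependent sets of size at most $N$, the one most likely to contain $J$ is therefore the set $T$ of the $N$ largest values. Thus, for every estimator,
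$$
\mathbb P(\|\hat f-A_JY\|^2>\Delta)\ge\mathbb P(J\notin T)-\mathbb P(\Omega^c).
$$

Given $J$, the variables $(\|P_jY\|^2-m)/\sqrt{2m}$ are independent. As $m\to\infty$, they converge in law to $\mathcal N(2u,1)$ for $j=J$, and to $\mathcal N(0,1)$ otherwise. We have $J\notin T$ whenever the variable indexed by $J$ is below $u$ and at least $N$ others are above $u$. Hence
$$
\liminf_{m\to\infty}\mathbb P(J\notin T)\ge\Phi(-u)\,\mathbb P\big(\mathrm{Bin}(M-1,\Phi(-u))\ge N\big).
$$
Since $M\Phi(-u)\to\infty$ as $M\to\infty$, the right side exceeds $2/M$ for all large $M$. For such an $M$, taking $m$ large enough completes the proof. ∎
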